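# SPSA Clustering When the Disturbance Exceeds the Gap between the Clusters

Claude

*Autonomous unpublished manuscript*

***Abstract*— The convergence theory of SPSA clustering assumes that the clusters are too far apart for a bounded disturbance to change any label. We ask what can be learned when this fails. Let $r$ be the ratio of the gap between the clusters to the range of the disturbance. With one SPSA difference for each of $N$ data points, the weights, centroids and covariance matrices can be estimated with mean-square error $N^{-\min(1,r)+o(1)}$, whatever the shapes of the clusters and the law of the disturbance. In dimension at least two, no larger exponent holds for all bounded data sets. We also determine which functions of a data point can be freed from the disturbance exactly. Apart from a borderline case, they are those that extend harmonically, in one more dimension, to a distance equal to the disturbance bound. This gives an online method that also tolerates data-dependent disturbances.**

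***Index Terms*— Clustering, SPSA, unknown but bounded disturbances, minimax rate, harmonic continuation.**

## I. Introduction

Simultaneous perturbation stochastic approximation (SPSA) estimates a gradient from the difference of two measurements taken along a random direction [1]. A disturbance that does not depend on this direction averages out, even if it is biased or deterministic [2], [3].

Granichin and Izmakova [4] applied the idea to $k$-means. Boiarov, Granichin and Hou [5] extended it to clusters with unknown covariance matrices. In [5], randomization protects the gradient step, but each point is assigned to a cluster by comparing noisy penalties. This step is protected by a hypothesis, As3 of [5], which requires a margin of twice the noise bound between the clusters. Can randomization replace that hypothesis, and at what cost in accuracy?

The nearest results come from deconvolution. Loustau [6] obtained rates for noisy $k$-means when the noise density is known. Capitao-Miniconi, Gassiat and Lehéricy [7] recover supports under unknown noise, at logarithmic rates. Aragam and Tai [8] study separated nonparametric clusters under Gaussian noise, and show that learning the components takes a superpolynomial number of samples.

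An SPSA difference is also an observation from a regression with random coefficients and bounded regressors. For that model, Beran and Millar [9] studied minimum distance estimation, and Gaillac and Gautier [10] found density estimation rates, which are logarithmic under finite smoothness. Escanciano [11] showed that distribution functions of the coefficients are not regularly estimable. To our knowledge, no earlier result gives a polynomial rate for the parameters of nonparametric clusters uniformly over bounded disturbances that exceed the gap.

We show that every positive gap gives a polynomial rate, and that the best exponent is the ratio of the gap to the range of the disturbance, capped at one. The main device is an entire function that acts as a fractional power of the characteristic function of the disturbance. Complex analysis was used to find sharp exponents in a different, discrete problem in [12]. Our lower bound uses moment matching, as in [13].

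Section II describes the measurements and the clusters. Section III gives the algorithms and the three theorems. Analytic examples follow in Section IV and open points in Section V. The longer proofs are in the Appendix.

## II. Problem Statement

We write $B(x,s)$ for a closed Euclidean ball, $\nabla^2$ for the Laplacian, and $\widetilde\mu(\xi)=\int e^{i\langle\xi,x\rangle}\mu(dx)$ for the Fourier transform of a measure or function. The image of $\mu$ under $x\mapsto\langle u,x\rangle$ is $\mu_u$.

### A. Measurements

The data points $x^1,\dots,x^N\in\mathbb R^d$ are never observed directly. At step $n$ the algorithm chooses a base point $\theta^n$ and a perturbation $\Delta^n\in B(0,1)$. Two penalties are measured:
$$y^n_\pm=|x^n-\theta^n\mp\beta\Delta^n|^2+v^n_\pm,\qquad |v^n_\pm|\le c_v .$$
Here $\beta>0$ is the largest admissible perturbation. As in SPSA, only the difference is used. It is equivalent to
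$$z^n=\frac{y^n_--y^n_+}{4\beta}+\langle\Delta^n,\theta^n\rangle=\langle\Delta^n,x^n\rangle+w^n,\qquad |w^n|\le\varepsilon:=\frac{c_v}{2\beta}.\tag{1}$$
The Mahalanobis penalty of [5] with matrix $\Gamma$, probed at $\theta^n\pm\beta\Gamma\Delta^n$, also gives (1).

Let $\mathcal F_n$ be the full history up to step $n$. We use two assumptions on the disturbance.

**A1.** Given $\mathcal F_{n-1}$, the point $x^n$ has law $P$, and $\Delta^n$ is independent of $(x^n,w^n)$. The algorithm chooses the law of $\Delta^n$ from its earlier observations.

**A2.** Given $\mathcal F_{n-1}$, the disturbance $w^n$ is independent of $x^n$.

Together they correspond to condition (2) of [5, Theorem 1]. The disturbance may be biased, nonstationary and dependent on the whole past.

### B. Clusters

**A3.** The support of $P$ lies in $B(0,L)$, $L\ge1$. It has exactly $k$ connected components $X_1,\dots,X_k$, at mutual distances at least $2\delta$. Also $P(B(x,s))\ge s^d/L$ for $x$ in the support and $0<s\le1$.

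The numbers $k,L,\delta,\varepsilon$ are known, and the clusters are not. No convexity or smoothness is assumed. Put
$$r=\delta/\varepsilon=2\beta\delta/c_v .$$
If two clusters lie on opposite sides of a slab of width $2\delta$, a measurement along its normal is guaranteed to give the right label when $r>1$. So $r>1$ is the counterpart of As3 in [5].

We estimate the weights $p_i$, centroids $\theta_i$ and covariance matrices $\Gamma_i$ of the clusters. The loss is the sum of the squared errors, minimized over relabelings. Let $\mathcal R_N(L)$ be the minimax expected loss under A1–A3.

It is enough to estimate the moments $\int_{X_i}q\,dP$ for monomials $q$ of degree at most two. We clip the estimates to $[\min(1,\delta)^d/L,\,1]$ for $q=1$ and to $[-L^2,L^2]$ otherwise. On this range $(p_i,\theta_i,\Gamma_i)$ is a bounded Lipschitz function of the moments.

Constants $c,C>0$ may depend on $d,k,L,\delta,\varepsilon$ and on fixed auxiliary parameters. They never depend on $N$, $P$ or the disturbances.

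## III. Clustering below the Separation Threshold

### A. What randomization can cancel

Let $G\subset\mathbb R^d$ be bounded. Call $f:G\to\mathbb R$ *estimable* if there are a law of $\Delta$ on $B(0,1)$ and a bounded Borel function $\varphi$ with
$$\mathrm E\,\varphi(\Delta,\langle\Delta,x\rangle+w)=f(x)\qquad\text{for all }x\in G,\ |w|\le\varepsilon.\tag{2}$$
The usual SPSA argument shows that linear functions are estimable. To go further, we treat the disturbance as the time variable of a wave in $\mathbb R^{d+1}$.

Write points of $\mathbb R^{d+1}$ as $Y=(x,t)$. Let $\mathcal N_s(G)$ be the open $s$-neighborhood of $G\times\{0\}$ in $\mathbb R^{d+1}$. The *spherical perturbation* consists of the first $d$ coordinates of a uniform point $\omega$ of the unit sphere $S^d\subset\mathbb R^{d+1}$. For $U\in C_c^\infty(\mathbb R^{d+1})$ even in $t$, put
$$\varphi_U(\Delta,z)=\frac{|S^d|}{2(2\pi)^{d+1}}\int_{\mathbb R}\widetilde U(-\tau\omega)\,e^{i\tau z}|\tau|^d\,d\tau .\tag{3}$$
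By evenness this depends on $\omega$ only through $\Delta$. For supports in a fixed ball, $\sup|\varphi_U|\le C\|U\|_{C^{d+2}}$. Formula (3) is the classical plane wave decomposition [14].

**Lemma 1.** If $U$ is harmonic in the open ball of radius $\varepsilon$ about $(x,0)$, then, for the spherical perturbation,
$$\mathrm E\,\varphi_U(\Delta,\langle\Delta,x\rangle+w)=U(x,0),\qquad |w|\le\varepsilon .$$

*Proof:* In polar coordinates,
$$W(Y,w):=\mathrm E\,\varphi_U(\Delta,\langle\omega,Y\rangle+w)=(2\pi)^{-d-1}\int\widetilde U(-\Xi)\,e^{i\langle\Xi,Y\rangle}\cos(w|\Xi|)\,d\Xi .$$
So $\partial_w^2W=\nabla^2W$, with Cauchy data $(U,0)$. Over the ball, $W(Y,w)-U(Y)$ solves the wave equation with zero data. By finite propagation speed it vanishes at the center for $|w|\le\varepsilon$. ■

In particular, every polynomial $f$ is estimable on $B(0,L)$, since it has the even harmonic extension
$$\sum_{j\ge0}(-1)^j\frac{t^{2j}}{(2j)!}(\nabla^2)^jf(x).\tag{4}$$
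No other perturbation law can do essentially more.

**Theorem 1.** Let $G$ be bounded and open.

(a) If $f$ has a harmonic extension to $\mathcal N_{\varepsilon'}(G)$ for some $\varepsilon'>\varepsilon$, then $f$ is estimable with the spherical perturbation.

(b) If (2) holds for some perturbation law, then $f$ has a harmonic extension to $\mathcal N_\varepsilon(G)$ bounded by $\sup|\varphi|$.

The separation threshold has a simple meaning here. If open clusters are more than $2\varepsilon$ apart, their neighborhoods are disjoint, so the label is estimable for any shapes. If two of them are less than $2\varepsilon$ apart, a harmonic extension would be real analytic in $x$ on two overlapping balls and equal to different constants near their centers. So for $r<1$ the label is in general not estimable.

### B. The algorithm and its rate

Fix $0<\gamma<\min(1,\delta/5)$. Polynomials already locate the clusters roughly.

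**Lemma 2.** Assume A1 and A3. From $\lfloor N/2\rfloor$ measurements one can select compact sets $G_1,\dots,G_k$ from a fixed finite family so that, with probability at least $1-C/N$ and after relabeling,
$$X_i\subset G_i\subset\{x:\operatorname{dist}(x,X_i)\le4\gamma\}.\tag{5}$$

The second stage uses a slowly growing set of directions. For $d\ge2$, spherical coordinates map the torus $(\mathbb R/2\pi\mathbb Z)^{d-1}$ smoothly onto $S^{d-1}$. For odd $m\ge3$, let $u_1,\dots,u_J$ be the distinct images of the uniform grid with $m$ points per coordinate. For $d=1$ take the directions $\pm1$. Put $u_0=0$, and note that $J+1\le m^d$.

For compactly supported signed measures on $\mathbb R$ we use the Hilbert norm
$$\|\mu\|^2=\int_{|\operatorname{Im}\zeta|\le2}\frac{|\widetilde\mu(\zeta)|^2}{1+|\zeta|^2}\,dA(\zeta),$$
where $dA$ is area measure. Let $[z]$ be the unit mass at $z$.

**Algorithm 1**

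1. *Localization:* Obtain $G_1,\dots,G_k$ from the first half of the data by Lemma 2. If this does not give $k$ sets at mutual distances at least $2\delta-8\gamma$, return a fixed default.
2. *Accumulation:* At each remaining step draw $\Delta^n$ uniformly from $\{u_0,\dots,u_J\}$. For each $j$, keep the running average $\widehat Q_j$ of $(J+1)\mathbf 1\{\Delta^n=u_j\}[z^n]$.
3. *Minimization:* Among probability measures on $\bigcup_iG_i$, find $\widehat P$ minimizing $\sum_{j=1}^J\|\widehat Q_j-\widehat P_{u_j}*\widehat Q_0\|^2$ to within $1/N$.
4. *Output:* Compute the parameters from the clipped moments $\int_{G_i}q\,d\widehat P$.

Step 3 is a minimum distance fit in the spirit of [9]. On a sufficiently fine finite grid it is a convex quadratic program.

**Theorem 2.** Assume A1–A3.

(a) For all $d,k,L$ and $0<\rho<\min(1,r)$, Algorithm 1 with suitable $\gamma$ and $m$ has expected loss at most $CN^{-\rho}$.

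(b) Let $d\ge2$ and $k\ge2$. For every $\rho>\min(1,r)$ there is $L$ such that $\mathcal R_N(L)\ge cN^{-\rho}$ for all large $N$. This holds for the centroids alone, even if the sets $X_i$ are known and the disturbances are i.i.d. with a known law, which depends on $N$.

Thus $\min(1,r)$ is the supremum of the exponents that are valid for every $L$. Part (b) covers all adaptive choices of perturbations.

### C. Disturbances that depend on the data point

Without A2, the error of a measurement may be any bounded function of the point being measured. We keep Step 1, then use the spherical perturbation and estimate each moment by the recursion
$$\widehat M^{\,n}=\widehat M^{\,n-1}+\frac1n\Big(\varphi_U(\Delta^n,z^n)-\widehat M^{\,n-1}\Big).\tag{6}$$
Here $n$ counts the steps of the second stage. The functions $U$, one for each moment, are given explicitly in part (6) of the Appendix.

**Theorem 3.** Assume only A1 and A3. If $r>1$, this method has expected loss at most $C/N$. If $r\le1$, then for every $\rho<r/\sqrt{1+r^2}$ it can be tuned to have expected loss at most $CN^{-\rho}$.

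This method has the following properties:

- Its second stage is online and updates $O(kd^2)$ numbers.
- It never assigns an individual point to a cluster.
- For $r\le1$, its exponent is within $r^3/2$ of the limit set by Theorem 2(b).

## IV. Examples

*Exponents.* Table I compares the two guarantees. For instance, if the disturbance range is twice the gap, the best mean-square error under A2 is about $N^{-1/2}$.

TABLE I: Exponent of the mean-square error

| $r$ | Theorem 2 (sharp) | Theorem 3 (without A2) |
|---|---|---|
| $0.25$ | $0.25$ | $0.243$ |
| $0.5$ | $0.5$ | $0.447$ |
| $0.9$ | $0.9$ | $0.669$ |
| $>1$ | $1$ | $1$ |

*Soft labels in a Gaussian mixture.* For the equal mixture of two unit-variance Gaussians with means $\pm\theta$, $\theta>0$, the EM algorithm needs the posterior probability $(1+\tanh\theta x)/2$. On $G=(-1,1)$ it is estimable if and only if $\theta\varepsilon<\pi/2$. Indeed, the even harmonic extension of $\tanh\theta x$ is unique and equals $\operatorname{Re}\tanh\theta(x+it)$. It is harmonic for $|t|<\pi/(2\theta)$ and unbounded near $(0,\pi/(2\theta))$, so both directions follow from Theorem 1.

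*Bernoulli perturbations are not enough.* Let $d\ge2$ and $k=2$, and let $\Delta$ range over a fixed finite set. For each of its values choose an orthogonal vector, with lengths growing so fast that all subset sums are $10\delta$ apart. Give each sum the mass $+1$ or $-1$ according to the parity of the subset. This is a classical construction in discrete tomography, and the resulting measure $\nu$ has $\nu_\Delta=0$ for every allowed $\Delta$.

Let $X_1$ be a short segment ending at the origin. Let $X_2$ be a polygonal line through the other sums that stays $2\delta$ away from $X_1$. Let $P$ consist of arc length and atoms at all the sums. For small $c$, the laws $P\pm c\nu$ have different centroids and give identically distributed observations (1).

## V. Conclusion

The separation hypothesis of SPSA clustering marks the threshold for the parametric rate. Below it, the clusters can still be learned at a polynomial rate, and the best exponent equals the ratio of the gap to the range of the disturbance.

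We have not determined the exact exponent for $d=1$, for a fixed $L$, or without A2. With $M$ differences per data point, the remark in the Appendix places it between $\min(1,r)$ and $2Mr$. Our lower bounds concern algorithms that use differences of penalties, and our constants are not optimized in the dimension.

## VI. Appendix

**(1) Proof of Theorem 1.** For (a), take the even part of the extension. Multiply it by an even smooth cutoff that equals one on $\mathcal N_\varepsilon(G)$ and has compact support in $\mathcal N_{\varepsilon'}(G)$. Then apply Lemma 1.

For (b) we use two facts about linear equations with constant coefficients [15, Theorems 8.6.5 and 8.6.8].

- By Holmgren's theorem, a smooth solution with zero Cauchy data on an open piece of a noncharacteristic hyperplane vanishes near that piece.
- Let $Z_1\subset Z_2$ be open convex sets such that every characteristic hyperplane meeting $Z_2$ meets $Z_1$. Then a solution in $Z_2$ that vanishes in $Z_1$ vanishes in $Z_2$.

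Convolve $\varphi$ in $z$ with a smooth probability density on $[-\eta,\eta]$. The result $\varphi_\eta$ satisfies (2) for $|w|\le\varepsilon-\eta$. Let $\omega=(\Delta,\pm\sqrt{1-|\Delta|^2})$ with an independent fair sign, and put
$$\Phi(Y,w)=\mathrm E\,\varphi_\eta(\Delta,\langle\omega,Y\rangle+w).$$
Since $|\omega|=1$, this is a smooth solution of the wave equation. It is even in $t$ and bounded by $\sup|\varphi|$.

On the set $\{x\in G,\ t=0,\ |w|<\varepsilon-\eta\}$ we have $\Phi=f(x)$. Hence the solution $V=\partial_w\Phi$ satisfies $V=\partial_tV=0$ there. By the first fact, $V$ vanishes near this set.

Fix $Y_0\in G\times\{0\}$ and $0<s<\varepsilon-\eta$. Then $V=0$ on a cylinder $Z_1=\{|Y-Y_0|<\kappa,\ |w|<s\}$. Let $Z_2$ be the convex hull of $Z_1$ and $\{|Y-Y_0|+|w|<s\}$. The characteristic hyperplanes are the level sets of $w+\langle e,Y-Y_0\rangle$ with $|e|=1$. Each such function has range $(-s-\kappa,s+\kappa)$ on both $Z_1$ and $Z_2$. By the second fact, $V=0$ on $Z_2$.

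It follows that $\nabla^2\Phi(\cdot,0)=\partial_wV(\cdot,0)=0$ on $\mathcal N_{\varepsilon-\eta}(G)$. As $\eta\to0$, these uniformly bounded harmonic extensions of $f$ have a subsequence that converges locally uniformly on $\mathcal N_\varepsilon(G)$. ■

**(2) Proof of Lemma 2.** Fix a finite $\gamma$-net of $B(0,L)$ and put $\kappa=\gamma^d/L$. For each net point $a$, take a continuous function between the indicators of $B(a,2\gamma)$ and $B(a,3\gamma)$. Approximate it within $\kappa/5$ on $B(0,L)$ by a polynomial $f_a$.

By Lemma 1 and (4), we can estimate $\int f_a\,dP$ with an error that is an average of bounded martingale differences. By Chebyshev's inequality, all these errors are at most $\kappa/5$ with probability at least $1-C/N$.

Keep $a$ if its estimate is at least $\kappa/2$. On the event above, A3 shows that every net point within $\gamma$ of the support is kept. Every kept point is within $3\gamma$ of the support.

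Join kept points at distance at most $4\gamma$. The net points within $\gamma$ of $X_i$ lie in one component of this graph, because their closed $\gamma$-balls cover the connected set $X_i$. Any other kept point within $3\gamma$ of $X_i$ is joined to one of them. Points near different clusters are at least $2\delta-6\gamma>4\gamma$ apart. Let $G_i$ be the union of the $\gamma$-balls about the points of the $i$-th component. ■

**(3) A reproducing formula.** The failure of (5) adds at most $C/N$ to the expected loss. In parts (3), (4) and (6) we therefore condition on a first stage for which (5) holds.

Put $b=\delta-5\gamma$, so that the sets $G_i$ are at least $2b+2\gamma$ apart. Fix $\chi_i\in C_c^\infty(\mathbb R^d)$ equal to one within distance $b+\gamma/2$ of $G_i$, and to zero within that distance of the other sets. Let $g=\chi_iq$, where $q$ is a monomial of degree at most two. Only finitely many such $g$ can occur.

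**Lemma 3.** Let $h$ be an even entire function with $h(0)=1$ and $h(\zeta)=O\big((1+|\zeta|)^3e^{b|\operatorname{Im}\zeta|}\big)$. Then
$$g_h(x):=(2\pi)^{-d}\int\widetilde g(-\xi)\,h(|\xi|)\,e^{i\langle\xi,x\rangle}d\xi$$
equals $q-\frac12h''(0)\nabla^2q$ on $G_i$ and vanishes on the other $G_j$.

*Proof:* The function $h\big((\sum\xi_j^2)^{1/2}\big)$ is entire on $\mathbb C^d$, and $|\operatorname{Im}(\sum\xi_j^2)^{1/2}|\le|\operatorname{Im}\xi|$. By the Paley–Wiener–Schwartz theorem, $g_h$ is the convolution of $g$ with a distribution supported in $B(0,b)$. We may therefore replace $g$ by $q$ when $x\in G_i$, and by zero when $x\in G_j$, $j\ne i$. The action on $q$ follows from $h(|\xi|)=1+\frac12h''(0)|\xi|^2+O(|\xi|^4)$. ■

**(4) Proof of Theorem 2(a).** If $K$ is a law on $[-\varepsilon,\varepsilon]$, the power $\widetilde K^\lambda$ formally has exponential type $\lambda\varepsilon$, which fits in the gap when $\lambda<r$. This power need not be entire, because $\widetilde K$ may have zeros. The next lemma supplies a substitute by a standard $\bar\partial$ construction.

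**Lemma 4.** For every probability measure $K$ on $[-\varepsilon,\varepsilon]$ and $0<\lambda\le1$, there is an entire $h$ with $h(0)=1$ and
$$\int_{\mathbb C}\frac{|h|^2\,dA}{|\widetilde K|^{2\lambda}(1+|\zeta|^2)^3}\le C,\qquad |h(\zeta)|\le C(1+|\zeta|)^3e^{\lambda\varepsilon|\operatorname{Im}\zeta|}.\tag{7}$$
The constant depends only on $\varepsilon$.

*Proof:* We use Hörmander's theorem [16, Theorem 4.4.2]. For subharmonic $\psi\not\equiv-\infty$ on $\mathbb C$, the equation $\bar\partial v=f$ has a locally square integrable solution with
$$\int|v|^2e^{-\psi}(1+|\zeta|^2)^{-2}dA\le\int|f|^2e^{-\psi}dA,$$
provided that the right side is finite.

Since $|\widetilde K(\zeta)-1|\le e^{\varepsilon|\zeta|}-1$, we have $|\widetilde K|\ge1/2$ for $|\zeta|\le1/(3\varepsilon)$. Fix a smooth $\chi$ supported in this disc and equal to one near zero. Apply the theorem with $\psi=2\lambda\log|\widetilde K|$ and $f=\bar\partial\chi/\zeta$, and put $h=\chi-\zeta v$.

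Then $\bar\partial h=0$. Also $v$ is holomorphic near zero, so $h(0)=1$. The first bound in (7) follows from $|h|^2\le2|\chi|^2+2|\zeta|^2|v|^2$. The second follows from the first, by the mean value inequality on unit discs and $|\widetilde K(\zeta)|\le e^{\varepsilon|\operatorname{Im}\zeta|}$. ■

Choose $\lambda$ with $\rho<\lambda<\min(1,r)$, and $\gamma$ so small that $b\ge\lambda\varepsilon$.

*Statistical error.* Let $K$ be the average, over the second stage, of the conditional laws of $w^n$ given $\mathcal F_{n-1}$. It is a random probability measure on $[-\varepsilon,\varepsilon]$. By A1 and A2, $\widehat Q_j-P_{u_j}*K$ is an average of martingale differences in a Hilbert space. Since $\|[z^n]\|\le C$, its norm $e_j$ satisfies $\mathrm Ee_j^2\le C(J+1)/N$.

Convolution with a probability measure on a fixed bounded interval multiplies the norm by at most $C$. So the criterion of Step 3, evaluated at $P$, is at most $S^2=\sum_{j=1}^J(e_j+Ce_0)^2$. Put $\nu=\widehat P-P$ and $\sigma=\max_{j\ge1}\|\nu_{u_j}*K\|$. The triangle inequality gives
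$$\|\nu_{u_j}*K\|\le Ce_0+(S^2+1/N)^{1/2}+e_j ,$$
and therefore
$$\mathrm E\sigma^2\le Cm^{2d}/N.\tag{8}$$

*Stability.* This step is deterministic. Take $h$ from Lemma 4 and put $F(\zeta)=\widetilde\nu(\zeta u_j)$. On $|\operatorname{Im}\zeta|\le1$ we have $|F|\le C$. The mean value inequality also gives $|\widetilde KF|\le C(1+|\zeta|)\sigma$ there. For real $\tau$, the same inequality and (7) give
$$|h(\tau)F(\tau)|^2\le\frac1\pi\int_{|\zeta-\tau|\le1}\frac{|h|^2}{|\widetilde K|^{2\lambda}}\,|\widetilde KF|^{2\lambda}\,|F|^{2-2\lambda}\,dA\le C(1+|\tau|)^8\sigma^{2\lambda}.\tag{9}$$
Since $|F(-\tau)|=|F(\tau)|$, the final bound also holds for the even part of $h$. From now on $h$ denotes this even part. It satisfies the hypotheses of Lemma 3, and $|h''(0)|\le C$ by Cauchy's estimate.

In polar coordinates,
$$\int g_h\,d\nu=\int_{S^{d-1}}\Psi(u)\,du,\qquad \Psi(u)=(2\pi)^{-d}\int_0^\infty\widetilde g(-\tau u)\,h(\tau)\,\widetilde\nu(\tau u)\,\tau^{d-1}d\tau .$$
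By (9) and the rapid decay of $\widetilde g$, we have $|\Psi(u_j)|\le C\sigma^\lambda$ for $1\le j\le J$. For $d=1$ these are all the values of $\Psi$.

For $d\ge2$, regard $\Psi$ as a function on the torus. Each of its derivatives is bounded by a constant, because $\widetilde g$ is a Schwartz function, $h$ obeys the second bound in (7), and $\nu$ has bounded support and variation.

The trigonometric interpolant of $\Psi$ on the grid has $m^{d-1}$ coefficients, each at most $C\sigma^\lambda$. It differs from $\Psi$ by at most twice the sum of the moduli of the omitted Fourier coefficients. That sum is at most $C_\alpha m^{-\alpha}$ for every $\alpha$. In all dimensions, therefore,
$$\Big|\int g_h\,d\nu\Big|\le Cm^d\sigma^\lambda+C_\alpha m^{-\alpha}.$$

By Lemma 3, applied first with $q=1$ and then with the other monomials, the same bound holds for $|\int_{G_i}q\,d\nu|$. By (8) and Jensen's inequality, its mean square is at most $Cm^{4d}N^{-\lambda}+C_\alpha m^{-2\alpha}$. Take $m$ of order $N^{(\lambda-\rho)/(4d)}$ and $\alpha$ large. ■

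**(5) Proof of Theorem 2(b).** Fix $0<\eta<\min(1,\varepsilon/3)$, put $a=\varepsilon-\eta$, and let $T$ be large. Constants in this part do not depend on $T$.

*The disturbance.* Let $\omega\in S^2$ have density proportional to $e^{aT\omega_1}$. The uniform average of $e^{\langle\xi,\omega\rangle}$ over $S^2$ is $\sinh|\xi|/|\xi|$. By analytic continuation, $a\omega_3$ has characteristic function
$$\frac{T}{\sinh aT}\cdot\frac{\sin\big(a\sqrt{\tau^2-T^2}\big)}{\sqrt{\tau^2-T^2}} .$$
Its density is the Kaiser window [17].

Add to $a\omega_3$ a sum of $l=\lceil3\varepsilon T\rceil$ independent uniform variables on $[-\eta/l,\eta/l]$. The resulting law $K$ is supported in $[-\varepsilon,\varepsilon]$, and $|\widetilde K(\tau)|\le(l/(\eta|\tau|))^l$. With $\Lambda=12\varepsilon/\eta$ we obtain
$$|\widetilde K(\tau)|\le CTe^{-aT}\quad(|\tau|\ge T),\qquad\int_{|\tau|\ge\Lambda T}|\widetilde K|\,d\tau\le Ce^{-3\varepsilon T}.\tag{10}$$
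Take $w^n$ i.i.d. with law $K$, realized by $v^n_-=-v^n_+=2\beta w^n$.

*The change of the data law.* Choose $s>0$ with $\sinh s\le(1+\eta/2)s$. Then choose $R>\delta+\eta$ so large that
$$\eta sR/2\ge3\varepsilon,\qquad R\operatorname{artanh}\frac{\delta+\eta}R\le\delta+2\eta .$$
Let $D_m$ be the uniform distance from $\operatorname{sgn}x$ to the polynomials of degree at most $2m+1$ on $\{\delta+\eta\le|x|\le R\}$. The asymptotics of Eremenko and Yuditskii [18] imply
$$\lim_{m\to\infty}D_m^{1/m}=\frac{R-\delta-\eta}{R+\delta+\eta}.$$
Take $m=\lceil(1+\eta)RT/2\rceil$. For large $T$,
$$D_m\ge e^{-(1+\eta)(\delta+3\eta)T}.\tag{11}$$

By the Hahn–Banach theorem, some signed measure of total variation one on this set annihilates these polynomials and integrates $\operatorname{sgn}x$ to $D_m$. Take its odd part and convolve it with the uniform law on $[-\eta,\eta]$. The result $\nu$ has an odd density bounded by $1/(2\eta)$, supported in $\delta\le|x|\le R+1$. It annihilates the same polynomials, and
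$$\nu((0,\infty))=D_m/2,\qquad\int_0^\infty x\,d\nu=\frac12\int x\,d\nu=0.\tag{12}$$

For $|\xi|\le T$, truncate the Chebyshev series of $e^{i\xi x}$ on $[-R,R]$ at degree $2m$. Bernstein's bound on the ellipse with parameter $e^s$ shows that the error is at most $Ce^{TR\sinh s-2ms}$. Convolution does not increase the modulus of the Fourier transform, so
$$|\widetilde\nu(\xi)|\le Ce^{-3\varepsilon T},\qquad|\xi|\le T.\tag{13}$$

*The clusters.* Put $R_1=\Lambda(R+1+2\varepsilon+2\delta)$. In the plane of the first two coordinates take
$$S_+=[\delta,R_1]\times\{0\},\qquad S_-=[-R_1,-\delta]\times\{0\},\qquad S_0=[-R_1,R_1]\times\{2\delta\}.$$
For $k=3$ these are the clusters. For $k=2$, join the left ends of $S_-$ and $S_0$ by a segment. For $k>3$, add the one-point clusters $(-R_1-2j\delta,0)$, $1\le j\le k-3$.

Let $P$ give each cluster the weight $1/k$, spread uniformly. Place $\nu$ on the first axis and put $P'=P+c_0\nu$, with $c_0>0$ independent of $T$ and so small that $c_0|\nu|\le P/2$. Both laws have the same clusters and satisfy A3 with an $L$ independent of $T$.

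Under both laws, $S_+$ is the only cluster whose centroid has a positive first coordinate. By (12), passing to $P'$ divides this coordinate by $1+kc_0D_m/2$. So the largest first coordinate of a centroid changes by at least $cD_m$.

*One measurement.* Fix $\Delta\in B(0,1)$, and let $f,f'$ be the densities of $z$ under $P,P'$. Their difference is supported in $I=\{|z|\le R+1+\varepsilon\}$ and has Fourier transform $c_0\widetilde\nu(\Delta_1\tau)\widetilde K(\tau)$. Fourier inversion with (10) and (13) gives two cases.

- If $|\Delta_1|\le1/\Lambda$, then $\sup|f'-f|\le CTe^{-3\varepsilon T}$.
- If $|\Delta_1|>1/\Lambda$, then $\sup|f'-f|\le CT^2e^{-aT}$. In this case the projection of $S_0$ is an interval of length at most $2R_1$ that contains the $\varepsilon$-neighborhood of $I$. Hence $f\ge c$ on $I$.

We bound the squared Hellinger distance by $\int|f'-f|$ in the first case and by $\int(f'-f)^2/f$ in the second. This gives
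$$H^2:=\sup_\Delta\int(\sqrt{f'}-\sqrt f)^2\le CT^4e^{-2aT}.$$

*All measurements.* Integrate out the observations from the last to the first. For any adaptive algorithm, the Hellinger affinity of the two laws of the whole record is then at least $(1-H^2/2)^N$. For $T=\ln N/(2\varepsilon-4\eta)$ this tends to one. Le Cam's two-point bound and (11) give
$$\mathcal R_N(L)\ge cD_m^2\ge cN^{-(1+\eta)(\delta+3\eta)/(\varepsilon-2\eta)}.$$
For small $\eta$ this proves the claim for every $\rho>r$.

Finally, fix $T$ and compare $P$ with $P+c_0N^{-1/2}\nu$. The centroid moves by at least $cN^{-1/2}$, while the squared Hellinger distance of the data laws is at most $1/(4N)$. So $\mathcal R_N(L)\ge c/N$, which covers $\rho>1$. ■

*Remark.* Suppose that $M$ differences are allowed per point, with perturbations $\Delta^{(1)},\dots,\Delta^{(M)}$ and any $d\ge1$. Use the same $\nu$, the clusters $S_\pm$ and $k-2$ remote points on the negative axis. Take independent disturbances built with $T/M$ in place of $T$.

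The difference of the joint densities has transform $c_0\widetilde\nu\big(\sum_j\Delta^{(j)}_1\tau_j\big)\prod_j\widetilde K(\tau_j)$. Apply (13) on the cube $\max_j|\tau_j|\le T/M$, and (10), with $T/M$, outside it. The densities then differ by at most $CT^{M+1}e^{-aT/M}$, on a bounded set.

This bound is uniform in the perturbations, so it also holds when they are chosen sequentially. Take $T=M\ln N/(\varepsilon-2\eta)$ and sum the total variation distances over the $N$ points. The sum tends to zero, so no exponent above $2Mr$ is valid for every $L$.

**(6) Proof of Theorem 3.** If $r>1$, choose $\gamma$ so that $b>\varepsilon$. Let $U$ be the extension (4) of $q$, multiplied by an even smooth compactly supported cutoff that equals one on $\mathcal N_\varepsilon(G_i)$ and zero on the other $\mathcal N_\varepsilon(G_j)$. By Lemma 1 and A1, the terms averaged in (6) are bounded and have conditional mean $\int_{X_i}q\,dP$. So the mean-square error is at most $C/N$.

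If $r\le1$, we use the Dolph–Chebyshev function of van der Maas [19],
$$h(\zeta)=\frac{\cos\big(b\sqrt{\zeta^2-T^2}\big)}{\cosh bT}.$$
For each $T>0$ it satisfies the hypotheses of Lemma 3. Moreover $|h''(0)|\le b^2$, and $|h(\tau)|\le2e^{-bT}$ for real $|\tau|\ge T$. The function
$$U_0(x,t)=(2\pi)^{-d}\int_{|\xi|\le T}\widetilde g(-\xi)\,h(|\xi|)\cosh(t|\xi|)\,e^{i\langle\xi,x\rangle}d\xi$$
is harmonic on $\mathbb R^{d+1}$ and even in $t$, and $|U_0(x,0)-g_h(x)|\le Ce^{-bT}$.

Put $a=\sqrt{b^2+(\varepsilon+\gamma)^2}$. For $|\xi|\le T$ and $|t|\le\varepsilon+\gamma$, the Cauchy–Schwarz inequality gives
$$|h(|\xi|)|\cosh(t|\xi|)\le2\exp\Big(b\sqrt{T^2-|\xi|^2}+(\varepsilon+\gamma)|\xi|-bT\Big)\le2e^{(a-b)T}.$$

Let $U$ be $U_0$ times a fixed even smooth cutoff that equals one on $\mathcal N_\varepsilon(B(0,L))$ and has compact support in $|t|\le\varepsilon+\gamma$. Since $\widetilde g$ decays rapidly, $\|U\|_{C^{d+2}}\le Ce^{(a-b)T}$, and $\varphi_U$ obeys the same bound.

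By Lemmas 1 and 3, recursion (6) estimates $\int_{X_i}\big(q-\frac12h''(0)\nabla^2q\big)dP$ with mean-square error at most
$$C\big(e^{-2bT}+e^{2(a-b)T}/N\big).$$
The constant term is removed by adding $\frac12h''(0)\nabla^2q$ times the estimate for $q=1$. For $T=\ln N/(2a)$ the error is at most $CN^{-b/a}$. As $\gamma\to0$, the exponent $b/a$ tends to $r/\sqrt{1+r^2}$. ■
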